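\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{primitive}{Primitive}

\newcommand{\branch}{\mathbf{branch}}
\newcommand{\cost}{\mathbf{cost}}
\newcommand{\val}{\mathbf{val}}
\newcommand{\Scan}{\mathbf{Scan}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CS}{\mathcal{S}}

\title{Limits of Universal Quantum Speedup for Branch-and-Bound\\ with a Pruning Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A quantum speedup over a classical algorithm is \emph{universal} if it holds against the actual running time of that algorithm on every input. Chakrabarti, Minssen, Yalovetzky and Pistoia gave a universal near-quadratic speedup for Branch-and-Bound algorithms that \emph{stop} once the optimality gap is at most $\epsilon$. We show that this cannot be extended to algorithms that \emph{prune} every node whose bound is within $\epsilon$ of the incumbent. There are trees of depth $O(\log Q)$, with integer costs $O(Q^2)$, on which depth-first Branch-and-Bound with tolerance $\epsilon=Q$ explores at most $Q$ nodes, while every quantum algorithm needs $\Omega(Q/\log Q)$ queries to find an $\epsilon$-optimal solution. We also determine how much speedup survives. Suppose that costs are integers, the depth-first run updates its incumbent $k$ times, and the quantum algorithm is allowed error $E\ge\epsilon\ge1$. For $E/\epsilon\le\min\{k/2,\,Q/(300\log Q)\}$, the worst-case quantum query complexity is
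\[
\sqrt{Q\cdot\min\{k,\;1+\epsilon^2/E\}},
\]
up to logarithms and a polynomial in the depth. For $E\ge4k\epsilon$ it drops to $\sqrt Q$. If the solver keeps every improving solution, the $\Omega(Q/\log Q)$ bound also holds for every fixed relative tolerance. For such solvers we further construct explicit mixed integer linear programs on which a universal speedup would accelerate every small-space computation with a checkable output.
\end{abstract}

\section{Introduction}

Branch-and-Bound is the basic method for solving Mixed Integer Programs (MIPs). Its running time varies greatly between instances of the same size, and it often explores only a small part of the search tree. A quantum speedup over its worst case therefore says little about any particular instance. For this reason Chakrabarti, Minssen, Yalovetzky and Pistoia~\cite{CMYP} ask for a \emph{universal} speedup: whenever the classical solver reaches a prescribed accuracy $\epsilon$ after $Q$ nodes, the quantum algorithm should reach it after about $\sqrt Q$ queries. They obtain such a speedup for a broad class of search heuristics.

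A solver can use the accuracy parameter in two ways. In~\cite{CMYP} it is a stopping criterion: the search ends when the bounds of \emph{all} active nodes are within $\epsilon$ of the incumbent. It can also be a pruning criterion: \emph{each} node is discarded as soon as its own bound is within $\epsilon$ of the incumbent. The second use is the classical form of approximate Branch-and-Bound~\cite{Ibaraki}. It gives the same guarantee on the output, and one might expect it to admit the same speedup.

We show that it does not. With a pruning tolerance, the numerical value of the incumbent acts as a memory register, and the solver carries out a sequential computation in that register. A quantum algorithm must either follow the computation or search for its result. We determine the resulting query complexity, up to logarithmic and depth factors, outside a narrow window of parameters.

\subsection{Classical Branch-and-Bound with a Tolerance}

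A \emph{Branch-and-Bound tree} $\CT$ is a rooted tree of depth at most $d$ in which each node has at most two children, given in a fixed order. The oracle $\branch$ returns the children of a node. The oracle $\cost$ returns a value in $\{0,1,\dots,c_{\max}\}\cup\{\infty\}$, and no child costs less than its parent. Leaves of finite cost are feasible solutions, and leaves of infinite cost are infeasible subproblems. We assume that the root is not a leaf and that some leaf is feasible. Let $\OPT$ be the least cost of a leaf. A leaf is \emph{$E$-optimal} if its cost is at most $\OPT+E$.

We name each node by the binary string describing its path from the root. Depth-first order is then the lexicographic order $\prec$, in which a string precedes its extensions. For an internal node $N$, let $\val(N)$ be the least cost of a child of $N$ that is a leaf, or $\infty$ if there is no such child.

\begin{definition}[Depth-First Branch-and-Bound with Tolerance]\label{def:alg}
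Let $\epsilon\ge0$ be an integer. The algorithm $\CA_\epsilon$ keeps an incumbent value $U$, initially $\infty$, and starts at the root. On reaching an internal node $N$ it acts as follows.
\begin{enumerate}
\item If $\cost(N)\ge U-\epsilon$, it \emph{prunes} $N$ together with its subtree.
\item Otherwise it \emph{explores} $N$. If $\val(N)<U$, it sets $U=\val(N)$ and makes the corresponding leaf the incumbent. It then processes the internal children of $N$ recursively, in order.
\end{enumerate}
The output is the last incumbent. We write $Q$ for the number of explored nodes and $k\le Q$ for the number of incumbent updates.
\end{definition}

The algorithm makes $O(Q)$ queries and returns an $\epsilon$-optimal leaf. We call the update test $\val(N)<U$ the \emph{standard rule}. A solver may instead apply the pruning test to leaves as well, and update only when $\val(N)<U-\epsilon$. We call this the \emph{strict rule}. For a \emph{relative tolerance} $\gamma\in(0,1)$, the threshold $U-\epsilon$ is replaced by $(1-\gamma)U$ throughout.

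Since costs are integers, $\epsilon$ measures the tolerance in units of the precision of the objective. It is large whenever the objective is computed to many more digits than the user asks for.

\subsection{Discussion of Existing Results}

Montanaro~\cite{MonBB} finds an optimal leaf with $\tilde O(\sqrt{T_{\min}}\,d^{3/2}\log c_{\max})$ queries, where $T_{\min}$ is the number of nodes of cost at most $\OPT$. An approximate solver may explore far fewer than $T_{\min}$ nodes, so this speedup is not universal. Ambainis and Kokainis~\cite{AK} give a universal speedup for depth-first backtracking, with $\tilde O(\sqrt Q\,d^{3/2})$ queries. The algorithm of~\cite{CMYP} has complexity $\tilde O(\sqrt Q\,d\log(c_{\max}h_{\max}))$. It applies to solvers that rank each node by a score, at most $h_{\max}$, computed along its path from the root, and that stop when the gap is at most $\epsilon$. The tree-search version of that result has since been applied to integer linear programming~\cite{AC}. Our lower bounds are consistent with these theorems. The test in Definition~\ref{def:alg} depends on incumbents found in other branches, so it is not a score of that kind.

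The only earlier lower bound for Branch-and-Bound that we know of is $\Omega(\sqrt{T_{\min}d})$, which Montanaro~\cite{MonBB} takes from Aaronson and Ambainis~\cite{AA}. On shallow trees it leaves room for a full quadratic speedup.

On the classical side, Ibaraki~\cite{Ibaraki} showed that introducing or increasing a pruning tolerance need not reduce the number of explored nodes. Li and Wah~\cite{LW} studied related anomalies in parallel approximate Branch-and-Bound. Those results compare runs of Branch-and-Bound with one another. We use the same sensitivity to the pruning threshold to prove lower bounds against all quantum query algorithms.

\subsection{Contributions of This Work}

Logarithms are to base two. Lower bounds apply to algorithms that succeed with probability at least $2/3$, even if they know the shape of the tree and may query any node directly. From here on, $\tilde O$ hides factors polylogarithmic in $Q$, $d$, $c_{\max}$, $E$ and $1/\delta$.

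\paragraph{No Universal Speedup.} Our main result is that the speedup over $\CA_\epsilon$ can be at most logarithmic. This remains true when the quantum algorithm is allowed a much larger error than the solver.

\begin{theorem}[No Universal Polynomial Speedup]\label{thm:none}
Let $Q$ be sufficiently large, and let $B$ and $\epsilon$ be integers with $1\le B\le Q/(300\log Q)$ and $\epsilon\ge BQ$. There is a family of trees of depth $O(\log Q)$, with $c_{\max}\le Q(\epsilon+1)$, on which $\CA_\epsilon$ explores at most $Q$ nodes under either update rule. Every quantum algorithm that finds a $B\epsilon$-optimal leaf on this family makes $\Omega(Q/\log Q)$ queries.
\end{theorem}

\paragraph{The Tradeoff Between Speed and Accuracy.} Theorem~\ref{thm:none} is the case $k=Q$, $E=B\epsilon$ of the following bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $Q$ be sufficiently large, and let $k\le Q$ and $1\le\epsilon\le E$ be integers with
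\[
E/\epsilon\le\min\{k/2,\;Q/(300\log Q)\}.
\]
There is a family of trees of depth $O(\log Q)$, with $c_{\max}\le k(\epsilon+1)$, on which $\CA_\epsilon$ explores at most $Q$ nodes and makes at most $k$ updates under either rule. Every quantum algorithm that finds an $E$-optimal leaf on this family makes
\[
\Omega\left(\frac{\sqrt{Q\cdot\min\{k,\,1+\epsilon^2/E\}}}{\log Q}\right)
\]
queries.
\end{theorem}

We match this bound with an algorithm that needs no advance knowledge of the classical run.

\begin{theorem}[Matching Algorithm]\label{thm:upper}
Fix either update rule. There is a quantum algorithm that is given $d$, $c_{\max}$, $\delta$ and integers $0\le\epsilon\le E$, and has the following guarantee on every tree. If $\CA_\epsilon$ explores $Q$ nodes and makes $k$ updates, then with probability at least $1-\delta$ the algorithm returns an $E$-optimal leaf within $\tilde O(d^2\Phi)$ queries, where
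\[
\Phi=\begin{cases}\sqrt{Q\cdot\min\{k,\,1+\epsilon^2/E\}}&\text{if }E<4k\epsilon,\\[2pt]
\sqrt Q&\text{if }E\ge4k\epsilon.\end{cases}
\]
\end{theorem}

At equal accuracy, $E=\epsilon$, the complexity is thus about $\sqrt{Q\min\{k,1+\epsilon\}}$. The quadratic speedup returns when $E$ reaches about $\min\{\epsilon^2,k\epsilon\}$, that is, when the error is either squared or multiplied by the number of incumbents. The $\sqrt Q$ bound in the second case is optimal because the problem contains unstructured search. We do not determine the complexity in the window $\min\{k/2,Q/(300\log Q)\}<E/\epsilon<4k$, and we have not optimized the dependence on $d$.

\paragraph{Relative Tolerances.} With a fixed relative tolerance, the two update rules behave very differently.

\begin{theorem}[Relative Tolerance]\label{thm:relative}
Fix $\gamma\in(0,1)$ and $C\ge1$, and run Definition~\ref{def:alg} with relative tolerance $\gamma$.
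\begin{enumerate}
\item Under the standard rule, for all large $Q$ there is a family of trees of depth $O(\log Q)$, with $c_{\max}=O(Q^2)$, on which at most $Q$ nodes are explored, and on which finding a leaf of cost at most $C\cdot\OPT$ takes $\Omega(Q/\log Q)$ quantum queries.
\item Under the strict rule, on every tree, a quantum algorithm finds the classical output with probability at least $1-\delta$ within $\tilde O(d^2\sqrt{Q/\gamma})$ queries.
\end{enumerate}
\end{theorem}

\paragraph{Mixed Integer Programs.} The incumbent can also serve as memory when the bounds come from linear programming (LP). By \emph{LP-based} $\CA_\epsilon$ we mean the usual scheme~\cite{Dakin} with the standard rule. The cost of a node is the value of its LP relaxation. We branch on the fractional integer variable of least index and take the up-branch first.

\begin{theorem}[Simulation by Explicit Programs]\label{thm:mip}
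Suppose we are given circuits $F\colon\{0,1\}^n\to\{0,1\}^n$ and $V\colon\{0,1\}^n\to\{0,1\}$, a string $y_0$, and positive integers $T,B$ in binary, such that $V(F^T(y_0))=1$. In polynomial time one can construct a mixed binary linear program and a tolerance $\epsilon$ such that
\begin{enumerate}
\item LP-based $\CA_\epsilon$ explores $O\big((T+B)(n+\log(T+B))\big)$ nodes, and
\item in every $B\epsilon$-optimal solution, $n$ designated variables spell a string $y$ with $V(y)=1$.
\end{enumerate}
\end{theorem}

Suppose a quantum algorithm matched the accuracy of this solver on all such programs, in time $Q^\alpha$ times a polynomial in the input size. It would then accelerate every $T$-step, small-space computation with a checkable output to about $T^\alpha$ steps. Section~\ref{sec:mip} describes the consequence for collision finding.

\section{Proofs of Results}

Section~\ref{sec:prelim} lists the known results that we use. Section~\ref{sec:framework} introduces a query problem, states its complexity (Theorem~\ref{thm:key}), and embeds it in a Branch-and-Bound tree. Assuming that theorem, Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:key} proves Theorem~\ref{thm:key}. The explicit programs are constructed in Section~\ref{sec:mip}.

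\subsection{Quantum Preliminaries}\label{sec:prelim}

In the first two primitives, $\CS$ is a binary tree of depth at most $d$, given by its root and a branching oracle, and the failure probability is $\delta$.

\begin{primitive}[Tree Size Estimation {\cite[Theorem 2]{AK}}]\label{prim:size}
Given $m$, one can distinguish $|\CS|\le m$ from $|\CS|\ge2m$ with $O(\sqrt{md}\log^2(1/\delta))$ queries.
\end{primitive}

\begin{primitive}[Detection \cite{MonBT}]\label{prim:detect}
Given $m\ge|\CS|$, one can decide whether $\CS$ contains a marked node with $O(\sqrt{md}\log(1/\delta))$ queries.
\end{primitive}

\begin{primitive}[Amplitude Amplification \cite{BHMT}]\label{prim:aa}
Suppose a quantum algorithm produces an output that passes a given check with probability at least $p$. Then $O(1/\sqrt p)$ uses of the algorithm, its inverse and the check produce such an output with constant probability.
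\end{primitive}

\begin{primitive}[Adversary Bound \cite{Amb}, in the form of {\cite[Theorem 3]{Aar}}]\label{prim:adv}
Let $f$ be a Boolean-valued function on a finite set of strings. Let $P$ be a symmetric stochastic matrix on this set, with $P(X,Y)>0$ only if $f(X)\ne f(Y)$. For a position $e$, put $\theta(X,e)=\sum_{Y:\,Y_e\ne X_e}P(X,Y)$. Suppose that $\theta(X,e)\,\theta(Y,e)\le\eta$ whenever $P(X,Y)>0$ and $X_e\neq Y_e$. Then computing $f$ with bounded error takes $\Omega(\eta^{-1/2})$ quantum queries.
\end{primitive}

\subsection{Layered Table Framework}\label{sec:framework}

\subsubsection{The Hidden Key Problem}

A \emph{box} is an array whose entries are either blank or bits. It \emph{holds} the bit $b$ if one entry equals $b$ and all others are blank.

\begin{definition}[Hidden Key Problem]\label{def:key}
The parameters are integers $L,K\ge1$ and $n_*\ge2$, together with $m_j\ge1$ and $n_j\ge2$ for $0\le j<L$. The input has two parts.
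\begin{enumerate}
\item For each binary string $\sigma$ of length $j<L$ there is a \emph{block} of $2m_j-1$ boxes, each with $n_j$ entries. Exactly $m_j$ of them hold a bit $b_\sigma$, and the rest hold $1-b_\sigma$. The \emph{key} $\pi\in\{0,1\}^L$ is defined by $\pi_{j+1}=b_{\pi_1\cdots\pi_j}$.
\item For each $\rho\in\{0,1\}^L$ there are $K$ \emph{tail boxes}, each with $n_*$ entries. If $\rho=\pi$, each of them holds $0$. Otherwise they are entirely blank.
\end{enumerate}
A query reads one entry. The task is to output $\pi_1$.
\end{definition}

One can compute the key bit by bit, or search the tail boxes for it. One can also search over its first $j$ bits and compute the rest. Our main technical ingredient gives a lower bound with one term for each of these strategies.

\begin{theorem}[Complexity of the Hidden Key Problem]\label{thm:key}
The Hidden Key Problem requires
\[
\Omega\Big(\min\Big\{\min_{0\le j<L}m_j\sqrt{2^jn_j},\ \sqrt{2^Ln_*}\Big\}\Big)
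\]
quantum queries, with an absolute implied constant.
\end{theorem}

\subsubsection{Computing the Key by Rounding}

A \emph{table} is a sequence of layers. Each layer contains \emph{cells} at distinct nonnegative integer \emph{offsets}. Each cell has one or more \emph{slots}, of which at most one is \emph{live}. The \emph{walk} enters the first layer at offset $0$. On entering a layer at offset $o$, it inspects the cells at offsets $\ge o$ in increasing order until it finds one with a live slot. It then enters the next layer at the offset of that cell.

The walk can only round its offset upwards. We show that this suffices to count, and hence to compute the key. Define widths by $W_L=1$ and $W_j=2m_j+2W_{j+1}$. Give the empty string offset $0$, and for $|\sigma|=j<L$ set
\[
o_{\sigma0}=o_\sigma+2m_j-2,\qquad o_{\sigma1}=o_\sigma+2m_j+W_{j+1}.
\]
Let $I_\sigma=[o_\sigma,o_\sigma+W_{|\sigma|})$. Then $I_{\sigma0}$ and $I_{\sigma1}$ are disjoint subsets of $I_\sigma$. Strings of equal length therefore have disjoint intervals, and all intervals lie in $[0,H)$, where
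\[
H=W_0=2^L+\sum_{j<L}2^{j+1}m_j .
\]

For $j=0,\dots,L-1$ in turn, the table has $2m_j-1$ pairs of a read layer and a reset layer, followed by one split layer. It ends with $K$ tail layers. In the first three items below, $\sigma$ ranges over all strings of length $j$.
\begin{itemize}
\item The $i$-th \emph{read layer} has a cell at $o_\sigma+c$ for each $0\le c\le2m_j$. This cell has one slot for each entry of the $i$-th box of block $\sigma$. The slot is live if that entry equals $c\bmod2$.
\item A \emph{reset layer} has a cell at $o_\sigma+c$ for each even $c$ with $0\le c\le2m_j$. Each consists of one live slot.
\item The \emph{split layer} has cells at $o_{\sigma0}$ and $o_{\sigma1}$. Each consists of one live slot.
\item The $i$-th \emph{tail layer} has a cell at $o_\rho$ for each $\rho\in\{0,1\}^L$, with one slot for each entry of the $i$-th tail box of $\rho$. The slot is live if that entry is not blank.
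\end{itemize}
The number of layers is $D=K+\sum_j(4m_j-1)$.

\begin{lemma}\label{lem:walk}
The walk finds a live slot in every layer. It inspects at most two cells in each read layer and exactly one cell in every other layer.
\end{lemma}

\begin{proof}
We show by induction that the walk begins level $j$ at $o_\sigma$, where $\sigma=\pi_1\cdots\pi_j$. Suppose it enters a read layer at $o_\sigma+2c$, where $c$ counts the earlier boxes of the block that hold $1$. If the present box holds $0$, the offset is unchanged by this layer and by the following reset layer. If it holds $1$, then $c<m_j$. The read layer moves the walk to $o_\sigma+2c+1$, and the reset layer moves it to $o_\sigma+2c+2$.

The walk thus reaches the split layer at $o_\sigma+2m_j-2$ if $b_\sigma=0$, and at $o_\sigma+2m_j$ if $b_\sigma=1$. The first cell at or above this offset is $o_{\sigma0}$ in the former case and $o_{\sigma1}$ in the latter. This completes the induction. The walk enters the tail layers at $o_\pi$, where each of them has a live slot.
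\end{proof}

\subsubsection{From Tables to Trees}

Fix integers $J\ge H$ and $A\ge0$. The cell at offset $o$ of layer $l\in\{1,\dots,D\}$ has \emph{address}
\[
a=A+(D-l+1)J-o .
\]
Addresses decrease along the table, and $a-J$ corresponds to the same offset in the next layer. We use a strictly increasing integer function $\lambda$ on addresses such that
\begin{equation}\label{eq:price}
\lambda(a)\ge a,\qquad\text{and when $U=\lambda(a)$, a node is pruned exactly if its cost exceeds $a-J$.}
\end{equation}
For tolerance $\epsilon$, take
\[
J=\epsilon+1,\qquad A=0,\qquad\lambda(a)=a .
\]
For relative tolerance $\gamma$, take any $J\ge H$ and
\[
A=\lceil J/\gamma\rceil,\qquad\lambda(a)=\lfloor(a-J+1)/(1-\gamma)\rfloor .
\]
In the second case~\eqref{eq:price} holds because $\gamma a\ge J$ and $a-J<(1-\gamma)\lambda(a)\le a-J+1$.

We now build the tree. A cell with address $a$ and $n$ slots becomes a balanced binary tree with $2n-1$ nodes, all of cost $a$, whose $n$ bottom nodes are the slots. Each slot has a single child, which is a leaf. This leaf costs $\lambda(a)$ if the slot is live, and $\infty$ otherwise. The cells are joined, in decreasing order of address, by a binary \emph{selector} tree of height at most $h=\lceil\log(DH)\rceil$. The cost of a selector node is the least address beneath it.

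No child costs less than its parent. The shape of the tree and its internal costs do not depend on the input, and each leaf cost depends on at most one entry. A query to the tree can therefore be simulated with $O(1)$ queries to the input.

\begin{lemma}[Simulation]\label{lem:sim}
Run Definition~\ref{def:alg} on this tree, either with tolerance $\epsilon$ and either rule, or with relative tolerance $\gamma$ and the standard rule. It makes $D$ updates and explores at most
\begin{equation}\label{eq:count}
8\sum_jm_jn_j+2Kn_*+3Dh
\end{equation}
nodes. Moreover, $\OPT\le\lambda(A+J)$, and the position of any leaf of cost at most $A+KJ$ determines the key.
\end{lemma}

\begin{proof}
While $U=\infty$, the algorithm goes through the cells in order until it meets a live slot. Suppose it has just made an update in the cell with address $a$. By~\eqref{eq:price}, it prunes the rest of that cell and every subtree containing only addresses above $a-J$. Cells with address at most $a-J$ pass the test, as do their ancestors. The algorithm therefore enters these cells in order until it meets a live slot, say at address $a'\le a-J$.

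This slot causes an update. Under the standard rule we have $\lambda(a')<\lambda(a)$, and under the strict rule with tolerance $\epsilon$ we have $a'<a-\epsilon$. By Lemma~\ref{lem:walk} and induction, the algorithm enters exactly the cells inspected by the walk, and makes one update per layer. After the update in the last layer we have $a-J\le A$, so everything that remains is pruned.

On exploring a selector node, the algorithm descends into a cell beneath it before any update occurs. Every explored selector node is thus an ancestor of one of the at most $2D$ entered cells, which gives at most $2Dh$ such nodes. The entered cells contain at most $8\sum_jm_jn_j$ nodes in read layers, $2Kn_*$ in tail layers, and $D$ elsewhere. This proves~\eqref{eq:count}.

The last layer has a live slot at an address at most $A+J$, so $\OPT\le\lambda(A+J)$. All addresses outside the tail layers exceed $A+KJ$. A leaf of cost at most $A+KJ$ therefore hangs from a live slot of a tail layer, and all such slots are at offset $o_\pi$.
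\end{proof}

\subsection{Lower Bounds for Branch-and-Bound}\label{sec:lower}

We choose the parameters so that all terms in Theorem~\ref{thm:key} are large at once. Each level has about half as many boxes per block as the level before it, and its boxes are correspondingly larger. Write $\Lambda=\log Q$.

\begin{lemma}\label{lem:params}
Let $Q$ be sufficiently large, and suppose that
\[
400\Lambda\le R\le k\le Q,\qquad 2\le K\le\min\{k/2+2,\ Q/(100\Lambda)\},\qquad RK\le3J .
\]
Then $L$, $m_j$, $n_j$ and $n_*$ can be chosen so that $H\le J$, $D\le k$, the tree has depth $O(\Lambda)$, the count~\eqref{eq:count} is at most $Q$, and the Hidden Key Problem requires $\Omega(\sqrt{QR}/\Lambda)$ queries.
\end{lemma}

\begin{proof}
Let $r=\lfloor R/(400\Lambda)\rfloor\ge1$, and set
\[
L=\lceil\log(rK)\rceil,\qquad m_j=\lceil r/2^j\rceil,\qquad n_j=\Big\lfloor\frac{Q}{100\Lambda m_j}\Big\rfloor,\qquad n_*=\Big\lfloor\frac Q{10K}\Big\rfloor .
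\]
Then $1\le L\le3\Lambda$ and $n_*\ge2$. Also $n_j\ge4$, because $m_j\le r\le Q/(400\Lambda)$. We have
\begin{align*}
H&\le2rL+3\cdot2^L\le6r\Lambda+6rK\le0.03\,RK\le\min\{J,Q^2\},\\
D&\le8r+4L+K\le k/50+12\Lambda+k/2+2\le k .
\end{align*}
Hence $h\le4\Lambda$, and the depth is $O(\Lambda)$. The three terms of~\eqref{eq:count} are at most $0.24\,Q$, $0.2\,Q$, and
\[
12\Lambda(8r+12\Lambda+K)\le0.24\,Q+144\Lambda^2+0.12\,Q .
\]
Their sum is at most $Q$ when $Q$ is large. Finally,
\[
m_j^2\,2^jn_j=(2^jm_j)(m_jn_j)\ge\frac{rQ}{200\Lambda},\qquad 2^Ln_*\ge\frac{rQ}{20}.
\]
Since $r\ge R/(800\Lambda)$, Theorem~\ref{thm:key} gives the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:lower} and~\ref{thm:none}}]
Let $R=\min\{k,\epsilon^2/E\}$. Suppose first that $R<400\Lambda$, in which case a bound of $\Omega(\sqrt Q)$ suffices. Take a single cell of cost $0$ with $\lfloor Q/2\rfloor$ slots, exactly one of which has a feasible leaf, of cost $0$. Finding that leaf is unstructured search, which takes $\Omega(\sqrt Q)$ queries~\cite{BBBV}.

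Otherwise let $J=\epsilon+1$ and $K=\lceil E/\epsilon\rceil+1$. Then $K\le E/\epsilon+2\le3E/\epsilon$ and $RK\le3\epsilon$, so Lemma~\ref{lem:params} applies. By Lemma~\ref{lem:sim}, the classical run explores at most $Q$ nodes and makes at most $k$ updates. All finite costs are at most $DJ\le k(\epsilon+1)$. An $E$-optimal leaf costs at most $J+E\le KJ$, so it determines the key. Finding one therefore takes $\Omega(\sqrt{QR}/\Lambda)$ queries. This proves Theorem~\ref{thm:lower}.

Theorem~\ref{thm:none} follows by taking $k=Q$ and $E=B\epsilon$, since then $\epsilon^2/E\ge Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relative}, part 1}]
Apply Lemma~\ref{lem:params} with $K=\lceil3C/(\gamma(1-\gamma))\rceil$, $R=k=Q$ and $J=KQ$. All finite costs are $O(DJ)=O(Q^2)$. By Lemma~\ref{lem:sim},
\[
C\cdot\OPT\le C\,\frac{A+1}{1-\gamma}\le\frac{3CJ}{\gamma(1-\gamma)}\le KJ .
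\]
So every leaf of cost at most $C\cdot\OPT$ determines the key, and finding one takes $\Omega(Q/\Lambda)$ queries.
\end{proof}

\subsection{A Matching Quantum Algorithm}\label{sec:upper}

\subsubsection{Truncated Trees}

Let $\CT[t]$ consist of the internal nodes of cost less than $t$. For a string $x$, let $\CT[t,x]$ consist of the nodes of $\CT[t]$ that are prefixes of $x$ or come after $x$. Both sets are closed under taking parents. Each is therefore empty or a tree, with a branching oracle that costs $O(1)$ queries.

The next lemma is a variant of the path-generation procedure of Ambainis and Kokainis~\cite[Lemma 8]{AK}.

\begin{lemma}\label{lem:scan}
Let $\CS$ be one of these trees, with some nodes marked, and let $m\ge1$. There is a procedure $\Scan(\CS,m)$ that makes $\sqrt m\,d^{3/2}\,\mathrm{polylog}(d/\delta)$ queries and does the following with probability at least $1-\delta$. It returns a string $x$ such that the \emph{scanned part} $\CS_x=\{N\in\CS:N\preceq x\}$ has at least $m$ nodes or equals $\CS$. It also returns the first marked node of $\CS_x$, if there is one, and reports whether $\CS_x=\CS$.
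\end{lemma}

\begin{proof}
Each $\CS_x$ is closed under taking parents. List the fewer than $2^{d+1}$ strings of length at most $d$ in the order $\prec$. When Primitive~\ref{prim:size} is applied to $\CS_x$, the answer ``small'' implies $|\CS_x|<2m$, and the answer ``large'' implies $|\CS_x|>m$. The empty string is small. If the last string is small, take it as $x$. Otherwise binary search finds a small string $x$ whose successor is large. Their scanned parts differ by at most one node, so $m\le|\CS_x|<2m$.

A second binary search, using Primitive~\ref{prim:detect} with size bound $2m$, finds the first marked node. Each search has $O(d)$ steps. To decide whether $\CS_x=\CS$, find the last node of $\CS$ by following last children from the root.
\end{proof}

We next describe the classical run. Let $N_1\prec\dots\prec N_k$ be the nodes at which it makes updates, and let $u_i=\val(N_i)$ and $u_0=\infty$. Its output has cost $v=u_k$. \emph{Phase $i$} covers the nodes after $N_{i-1}$, up to and including $N_i$. Phase $1$ starts at the root, and phase $k+1$ covers everything after $N_k$. The pruning threshold in phase $i$ is $t_i=u_{i-1}-\epsilon$. Let $Q_i$ be the number of nodes explored in phase $i$, so that $\sum_iQ_i=Q$.

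\begin{lemma}\label{lem:phases}
A node of phase $i$ is explored exactly if it belongs to $\CT[t_i]$. Consequently, if $i\le k$ and $t\le t_i$, then $\CT[t]$ has at most $Q$ nodes $N\preceq N_i$. Also $|\CT[v-\epsilon]|\le Q$ and $\OPT\ge v-\epsilon$.
\end{lemma}

\begin{proof}
An explored node passed the test. Conversely, suppose a node of phase $i$ costs less than $t_i$. Then so do its ancestors, which were tested against thresholds at least $t_i$. Hence the node is reached and explored. The two counts follow because the thresholds decrease. A leaf of cost less than $v-\epsilon$ would have an explored parent, and would cause an update to a value below $v$ under either rule. This is impossible.
\end{proof}

\subsubsection{Four Procedures}

Put $s=E-\epsilon$. By Lemma~\ref{lem:phases}, it suffices to find a leaf of cost at most $v+s$. For now, assume that we know an integer $q$ with $Q\le q\le2Q$.

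\paragraph{Replay.} The first procedure reproduces the updates one at a time. Repeated search for a first marked item, combined with the Cauchy--Schwarz inequality, is a known technique~\cite{Kothari,LinLin}.

Given $N_{i-1}$, mark the nodes that would cause an update when $U=u_{i-1}$. Run $\Scan(\CT[t_i,N_{i-1}],m)$ for $m=1,2,4,\dots$ until a marked node is found or the tree is exhausted. For $i=1$, use $\CT[\infty]$. The prefixes of $N_{i-1}$ have already been explored, so they are unmarked. By Lemma~\ref{lem:phases}, for $i\le k$ the first marked node is $N_i$, and it is among the first $Q_i+d+1$ nodes. For $i=k+1$ there is no marked node, and the tree has at most $Q_{k+1}+d+1$ nodes. The total cost is
\begin{equation}\label{eq:replay}
\tilde O\Big(d^{3/2}\sum_{i\le k+1}\sqrt{Q_i+d}\Big)=\tilde O\big(d^{3/2}\sqrt{k(Q+kd)}\big)=\tilde O\big(d^2\sqrt{Qk}\big).
\end{equation}

\medskip
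The other three procedures work towards a \emph{target} $z$. They mark the nodes with $\val(N)\le z$, and return either a verified leaf of cost at most $z$ or nothing. We will show that, under the condition stated for it, each succeeds with constant probability whenever $z\ge v+s$. Repetition makes failure unlikely. Binary search on $z\in[-1,c_{\max}+s]$ then finds a success at some $z$ next to a failure at $z-1$. This forces $z\le v+s$, as required. From now on fix $z\ge v+s$.

\paragraph{Guess.} Choose $t$ uniformly from $\{z+1-\epsilon,\dots,z+1\}$, run $\Scan(\CT[t],q)$, and apply Primitive~\ref{prim:aa} to this experiment.

Let $i$ be the first index with $u_i\le z$, and let $t^*=\min\{t_i,z+1\}$. Since $u_{i-1}\ge z+1$, the value $t^*$ is one of the $\epsilon+1$ choices. We have $\cost(N_i)<t_i$ and $\cost(N_i)\le u_i\le z$, so the marked node $N_i$ lies in $\CT[t^*]$. By Lemma~\ref{lem:phases} it is among the first $Q$ nodes of that tree. The procedure therefore succeeds at cost
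\begin{equation}\label{eq:guess}
\tilde O\big(d^{3/2}\sqrt{Q(\epsilon+1)}\big).
\end{equation}

\paragraph{Sample.} Assume $\epsilon\ge1$ and $E\ge3\epsilon$, and let $w=s-\epsilon=E-2\epsilon\ge E/3$. Choose $t$ uniformly from the $w$ integers in $(z-s,\,z-\epsilon]$, and run $\Scan(\CT[t],q+1)$. This costs $\tilde O(d^{3/2}\sqrt Q)$.

Since $t>v$, there is a unique $i\le k$ with $t_{i+1}<t\le t_i$. If $t>u_i$, then $N_i$ is marked and is among the first $Q$ nodes of $\CT[t]$, so the scan succeeds. Otherwise $u_i-\epsilon<t\le u_i$, and we say that $t$ is \emph{blocked by $i$}. Each index blocks at most $\epsilon$ values of $t$. If $E\ge4k\epsilon$, then $w\ge2k\epsilon$, so at least half of the choices of $t$ succeed.

\paragraph{Restart.} Again assume $\epsilon\ge1$ and $E\ge3\epsilon$. When $E<4k\epsilon$, every value of $t$ may be blocked. However, a failed scan stops inside the very phase that we want to complete, so the work before that point need not be repeated.

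Run Sample. If it finds nothing, let $x$ be the string returned by the scan. Choose $t'$ uniformly from $\{t-\epsilon,\dots,t-1\}$, run
\[
\Scan(\CT[t',x],m),\qquad m=\lceil2q\epsilon/w\rceil+d+1,
\]
and apply Primitive~\ref{prim:aa} to this second experiment, with $t$ and $x$ fixed.

Suppose that $t$ is blocked by $i$ and the first scan finds nothing. Since $v<t\le u_i$, we have $i<k$. The node $N_{i+1}$ lies in $\CT[t_{i+1}]\subseteq\CT[t]$. It is marked, because $u_{i+1}<u_i<t+\epsilon\le z$. Hence $x\prec N_{i+1}$. In particular the scanned part is not all of $\CT[t]$, so it has more than $Q$ nodes. Lemma~\ref{lem:phases} now gives
\[
N_i\prec x\prec N_{i+1}.
\]
The threshold $t_{i+1}=u_i-\epsilon$ is one of the $\epsilon$ choices of $t'$. In $\CT[t_{i+1},x]$, every node up to $N_{i+1}$ is either a prefix of $x$ or is explored in phase $i+1$. So the second scan succeeds for $t'=t_{i+1}$, provided that $Q_{i+1}\le2Q\epsilon/w$.

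Fewer than $w/(2\epsilon)$ indices violate this inequality, and together they block fewer than $w/2$ values of $t$. The procedure thus succeeds with constant probability. If $E<4k\epsilon$, then $Q\epsilon/E>1/4$, so $m=O(dQ\epsilon/E)$. The cost is then
\begin{equation}\label{eq:restart}
\tilde O\big(d^{3/2}(\sqrt Q+\sqrt{\epsilon m})\big)=\tilde O\big(d^2\sqrt{Q(1+\epsilon^2/E)}\big).
\end{equation}

\subsubsection{Main Proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Given $q\in[Q,2Q]$, one of the four procedures finds a leaf of cost at most $v+s$ with $\tilde O(d^2\Phi)$ queries:
\begin{itemize}
\item If $\epsilon=0$, use Guess.
\item If $\epsilon\ge1$ and $E\ge4k\epsilon$, use Sample.
\item If $E<4k\epsilon$ and $k\le1+\epsilon^2/E$, use Replay and~\eqref{eq:replay}.
\item In the remaining case, use Restart and~\eqref{eq:restart} if $E\ge3\epsilon$. If $E<3\epsilon$, use Guess and~\eqref{eq:guess}, noting that $\epsilon<3\epsilon^2/E$.
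\end{itemize}

It remains to remove the need to know $Q$ and $k$. To \emph{certify} a leaf of cost $u$, run $\Scan(\CT[u-E],q)$ with the nodes satisfying $\val(N)<u-E$ marked. Accept if the whole tree is scanned and no node is marked. A leaf of cost below $u-E$ would have a marked parent in this tree. Acceptance therefore implies $u\le\OPT+E$, whatever the value of $q$. Conversely, if $u\le v+s$ and $q\ge Q$, then $u-E\le v-\epsilon$, and Lemma~\ref{lem:phases} shows that the leaf is accepted.

The algorithm runs in rounds $j=1,2,\dots$. In round $j$, it takes each $q\in\{1,2,4,\dots,4^j\}$ and each procedure that is defined for the given $\epsilon$ and $E$. It runs the procedure and then certifies the result, abandoning the attempt after $2^j$ queries. It returns the first accepted leaf. The subroutines in round $j$ are given failure probability $\delta2^{-O(j)}$, so that these probabilities sum to at most $\delta2^{-j}$. This costs a factor polynomial in $j$ and $\log(1/\delta)$.

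With probability at least $1-\delta$, no subroutine fails. The output is then $E$-optimal. Since $\Phi\ge\sqrt Q$, the algorithm stops by a round with $2^j=\tilde O(d^2\Phi)$, having made $O(j2^j)$ queries.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:relative}, part 2}]
Replay uses only the first assertion of Lemma~\ref{lem:phases}, whose proof applies unchanged with $t_i=(1-\gamma)u_{i-1}$. Under the strict rule $u_i<(1-\gamma)u_{i-1}$, so $k=O(1+\gamma^{-1}\log(c_{\max}+1))$. Now apply~\eqref{eq:replay}.
\end{proof}

\subsection{Lower Bound for the Hidden Key Problem}\label{sec:key}

\paragraph{Outline of Proof.} We relate each input to inputs whose key has the opposite first bit and is otherwise random. Only the data along the two keys changes. A given block at depth $j$ is unlikely to lie on the new key, and this supplies the factor $2^j$. Resampling a hidden path in this way follows the idea of Aaronson's argument for local search~\cite{Aar}.

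\begin{proof}[\textbf{Proof of Theorem~\ref{thm:key}}]
To \emph{toggle} a block $\sigma$ of depth $j$, choose uniformly one of its $m_j$ boxes that hold $b_\sigma$. Move the non-blank entry of that box to a uniformly random different position, and flip it. The result is a valid block in which $b_\sigma$ is flipped. Each outcome has probability
\[
p_j=\frac1{m_j(n_j-1)},
\]
and is undone by a toggle of the same probability.

Given an input $X$ with key $\pi$, draw $Y$ as follows.
\begin{enumerate}
\item Choose $\pi'\in\{0,1\}^L$ uniformly subject to $\pi'_1\ne\pi_1$.
\item For each proper prefix $\sigma$ of $\pi'$, toggle $\sigma$ if $b_\sigma\ne\pi'_{|\sigma|+1}$. In particular, the block of the empty string is toggled.
\item Toggle each of the $L-1$ nonempty proper prefixes of $\pi$ independently with probability $1/2$.
\item Erase the tail boxes of $\pi$. In each tail box of $\pi'$, put $0$ at a uniformly random position.
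\end{enumerate}
Steps 2 and 3 concern disjoint sets of blocks, so $Y$ is a valid input with key $\pi'$.

Let $P(X,Y)$ be the probability of drawing $Y$. It is positive exactly when two conditions hold. First, the keys of $X$ and $Y$ differ in their first bit. Second, every block in which they differ is indexed by a prefix of one of the two keys, and differs by one toggle. In that case $X$ and $Y$ determine all the random choices. Writing $\Delta$ for the set of differing blocks, we get
\[
P(X,Y)=4^{-(L-1)}\,n_*^{-K}\prod_{\sigma\in\Delta}p_{|\sigma|}.
\]
Both the conditions and the formula are symmetric in $X$ and $Y$, so Primitive~\ref{prim:adv} applies. Fix $X$ and $Y$ with $P(X,Y)>0$, and an entry $e$ with $X_e\ne Y_e$.

Suppose $e$ lies in a block $\sigma$ of depth $j$. A toggle moves the non-blank entry, so $e$ is non-blank in exactly one of $X$ and $Y$. Condition on a draw toggling $\sigma$. From the input in which $e$ is non-blank, the draw changes $e$ with probability at most $1/m_j$. From the other input, it does so with probability at most $p_j$.

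If $j\ge1$, then $\sigma$ is a prefix of only one of the two keys, say that of $Y$. A draw from $X$ then toggles $\sigma$ only if $\pi'$ begins with $\sigma$ followed by the complement of the bit $b_\sigma$ of $X$. This has probability $2^{-j}$. For every $j\ge0$ we conclude that
\[
\theta(X,e)\,\theta(Y,e)\le\frac{2^{-j}}{m_j^2(n_j-1)}\le\frac2{2^jm_j^2n_j}.
\]

Suppose instead that $e$ lies in a tail box, and say that it is non-blank in $Y$. A draw from $X$ changes $e$ only if it selects the key of $Y$ and then selects the position $e$. Hence
\[
\theta(X,e)\,\theta(Y,e)\le\theta(X,e)\le\frac2{2^Ln_*}.
\]
The theorem follows from Primitive~\ref{prim:adv}.
\end{proof}

\section{Explicit Mixed Integer Programs}\label{sec:mip}

Under the standard rule, a new incumbent may cost more than the threshold that its parent passed. Its cost can then point to any address slightly below the current one, and we are no longer restricted to rounding. We use this freedom to simulate an arbitrary circuit. Two devices in the proof are classical: the linear description of Boolean gates, and the use of half-integral LP optima to force branching, as in Jeroslow's example~\cite{Jeroslow}.

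\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mip}}]
\emph{Pointers.} Let $K=2B+1$ and $b=n+\lceil\log(K+T+1)\rceil$. Identify $n$-bit strings with integers, and write each address $a\in[0,2^b)$ as $a=i2^n+y$ with $0\le y<2^n$. Define
\[
p(a)=(i-1)2^n+\begin{cases}y_0&\text{if }i\ge K+T,\\ F(y)&\text{if }K\le i<K+T,\\ y&\text{if }i<K.\end{cases}
\]
Then $0<a-p(a)<2^{n+1}$. Let $f(a)=V(y)$ if $i<K$, and $f(a)=1$ otherwise.

Starting from $2^b-1$, the iterates of $p$ visit one address for each value of $i$, and then become negative. Call these $2^{b-n}$ addresses the \emph{chain}. Those with $i<K$ have $y=F^T(y_0)$, so $f=1$ on the whole chain. Put
\[
M=b+2,\qquad\epsilon=M2^{n+1},\qquad g(a)=M(p(a)+1-a)+\epsilon-(b+1).
\]
Note that $0\le g(a)\le\epsilon$.

\emph{The program.} The integer variables are $x_1,\dots,x_{b+1}\in\{0,1\}$. They encode the address $a=\sum_j\beta_jx_j$, where $\beta_j=2^{b-j}$ for $j\le b$ and $\beta_{b+1}=0$. Take a polynomial-size circuit of AND and NOT gates that computes $f(a)$ and the $\lfloor\log\epsilon\rfloor+1$ binary digits of $g(a)$ from $x_1,\dots,x_b$. Give each gate a continuous variable $z\in[0,1]$. For a NOT gate with input $z_1$, impose $z=1-z_1$. For an AND gate with inputs $z_1,z_2$, impose $z\le z_1$, $z\le z_2$ and $z\ge z_1+z_2-1$.

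These constraints can be satisfied for all inputs in $[0,1]$, and they force the correct values on Boolean inputs. Let $\hat f$ be the output variable for $f$, and let $\hat g\le2\epsilon$ be the linear form that represents $g$. The program minimizes $\xi+\sum_je_j$, with $\xi$ and $e_j$ continuous, subject to the gate constraints and
\begin{align*}
&e_j\ge1-2x_j,\qquad e_j\ge(1+M\beta_j)(2x_j-1)\qquad(1\le j\le b+1),\\
&\hat f\ge1-2x_{b+1},\qquad\hat f\ge2x_{b+1}-1,\\
&\xi\ge0,\qquad\xi\ge\hat g-4\epsilon x_{b+1},\qquad\xi\ge\hat g-4\epsilon(1-x_{b+1}).
\end{align*}

\emph{The tree.} The least feasible value of $e_j$ is $1$ at $x_j=0$ and $1+M\beta_j$ at $x_j=1$. It is zero at $x_j=1/2$ and positive everywhere else. At $x_{b+1}=1/2$, the constraints on $\hat f$ are vacuous and $\xi=0$ is feasible.

Consider a node that fixes $x_1,\dots,x_\ell$ with $\ell\le b$, and let $a$ be the least address consistent with it. Its LP value is $Ma+\ell$, and every optimal solution has $x_j=1/2$ for all $j>\ell$. The solver therefore branches on $x_{\ell+1}$. Since up-branches come first, the nodes at depth $b$ appear in decreasing order of address. The two children of the node with address $a$ are leaves. They are infeasible if $f(a)=0$, and otherwise both cost
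\[
Ma+(b+1)+g(a)=M(p(a)+1)+\epsilon .
\]

\emph{The run.} The solver first descends to address $2^b-1$. After an update at address $a$, the pruning threshold is $M(p(a)+1)$. Since $\ell<M$, a node is then pruned exactly if all its addresses exceed $p(a)$. If $p(a)\ge0$, the solver next explores only nodes on the path to $p(a)$. It makes an update there, because $f=1$ on the chain and $p(p(a))<p(a)$. If $p(a)<0$, it prunes everything that remains. It thus follows the chain, and explores at most $(b+1)2^{b-n}$ nodes. This proves the first claim.

The last address of the chain has a negative pointer, while every address with $i\ge K$ has a pointer of at least $(K-1)2^n$. A feasible solution with $i\ge K$ therefore exceeds the optimum by more than $M(K-1)2^n=B\epsilon$. So every $B\epsilon$-optimal solution has $i<K$, and its feasibility gives $V(y)=1$.
\end{proof}

\paragraph{Consequences.} Suppose that, for some $\alpha<1$, a quantum algorithm found an $\epsilon$-optimal solution of every feasible mixed binary linear program in time $Q^\alpha$ times a polynomial in the input size, where $Q$ is the node count of LP-based $\CA_\epsilon$. Let $F$ be the step function of a deterministic computation on $n$ bits that halts within $T$ steps, with its halting states made fixed points. Let $V$ check the output. Theorem~\ref{thm:mip} with $B=1$ would then produce a valid output in time $T^\alpha\,\mathrm{poly}(n,|F|,|V|,\log T)$.

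For example, let $G\colon\{0,1\}^n\to\{0,1\}^n$ be a circuit. Suppose the orbit of a given starting point has $O(2^{n/2})$ elements and does not return to that point. For a random function this happens with constant probability. Cycle finding, as in Pollard's rho method~\cite{Pollard}, outputs a collision of $G$ in $O(2^{n/2})$ steps with $O(n)$ bits of state. A universal quadratic speedup would therefore find a collision of every such $G$ in time $2^{n/4}\,\mathrm{poly}(n,|G|)$. By comparison, finding a collision of a random function takes $\Theta(2^{n/3})$ quantum queries~\cite{BHT,Zhandry}.

This is a conditional obstruction, since an algorithm for explicit programs may inspect the circuit. Like our query lower bounds, it concerns guarantees over all inputs, and it uses instances tailored to the tolerance. It does not rule out quadratic speedups on particular families of programs.

\end{document}
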